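\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{{}^{C}D_0^{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\begin{document}
\title{\Large\bf Absence of Zeno behaviour in fractional impulsive differential hemivariational inequalities with an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We prove that a fractional impulsive differential hemivariational inequality with piecewise analytic data switches only finitely often on a bounded time interval. The solution is analytic between the switching times, continues analytically across each of them from the left, and leaves each of them along a convergent series in fractional powers. This holds for every Caputo order $0<\kappa<1$, in Hilbert spaces, and also when the state is subject to rigid polyhedral constraints or relays. It carries the non-Zeno theory of differential variational inequalities over to systems with memory. The proof rests on a monotonicity formula for the fractional integral and on estimates of Taylor remainders that are uniform in the order. The result fails when equality is allowed in the usual smallness condition. As an application, a frictional contact problem driven by a fractional impulsive traction has finitely many contact and stick--slip transitions.

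\medskip\noindent{\bf Keywords}: Fractional differential variational inequality; Hemivariational inequality; Impulse; Zeno behaviour; Frictional contact.

\medskip\noindent{\bf 2020 AMS Subject Classification:} 34A08; 34A36; 34A37; 49J40; 74M15.

\section{Introduction}

Let $Z_1,Z_2$ be real Hilbert spaces and $Y$ a Euclidean space. Fix $0<\kappa<1$, $Q=[0,T]$ and $0=\tau_0<\tau_1<\dots<\tau_{m+1}=T$. We study the following fractional impulsive differential hemivariational inequality (FIDHVI): find $z:Q\to Z_1$ and $y:Q\to Z_2$ with
\begin{equation}\label{P}
\begin{cases}
\cD z(t)+\partial\varphi(z(t))\ni f(t,z(t),y(t)),& t\ne\tau_j,\\
z(\tau_j^+)-z(\tau_j^-)=\Theta_j(z(\tau_j^-)),& j=1,\dots,m,\\
z(0)=z_0,\\
\ip{A(t,y(t))}{x}+J^\circ(t,Ny(t);Nx)\ge\ip{g(t,z(t))}{x},&(t,x)\in Q\times Z_2.
\end{cases}
\end{equation}
Here $\cD$ is the Caputo derivative, $\varphi$ is a polyhedral convex function, $N:Z_2\to Y$ is linear, and $J^\circ$ is Clarke's directional derivative. The following cases are included.
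\begin{itemize}
\item[(i)] For $\varphi=0$ we obtain the model of Weng, Chen, Huang and O'Regan \cite{W}. They let $Y$ be a Banach space but require $N$ to be compact and surjective, which by the open mapping theorem also forces $\dim Y<\infty$.
\item[(ii)] If $\varphi=0$ and $f$ does not involve $y$, we obtain piecewise analytic Caputo systems. Fractional linear complementarity systems with a P-matrix are of this form.
\item[(iii)] If $\varphi$ is the indicator function of a polyhedron, we obtain a time-fractional obstacle problem for a system. If $\varphi$ is an $\ell^1$ norm, we obtain a fractional relay system with sliding modes.
\end{itemize}

Besides its prescribed impulses, \eqref{P} generates events of its own: contacts open and close, stick turns into slip, constraints become active. A solution is called \emph{Zeno} if infinitely many such events occur in finite time. Excluding this is a basic question about differential variational inequalities \cite{PS}, since event-driven simulation and any description of a motion as a sequence of phases presuppose it. For ordinary differential equations, Sussmann \cite{Su} bounded the number of switchings of piecewise analytic vector fields. Shen and Pang treated linear complementarity systems with the P-property \cite{SP} and strongly regular differential variational inequalities \cite{PSh}. Han and Pang \cite{HP} treated contact with local compliance and polygonal friction, and Shen \cite{Sh} obtained bounds that are robust under perturbations.

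For fractional systems, the available theory concerns solvability and stability. See \cite{KLO,ZLM,W} for differential variational and hemivariational inequalities, \cite{Gr,SW} for Volterra inclusions and convolution complementarity problems, and \cite{DQR} for obstacle problems with memory. We know of no general non-Zeno theorem in this setting. The classical proofs restart the system at a possible accumulation time and compute successive derivatives along the vector fields. A Caputo equation cannot be restarted and has no such chain rule. Moreover, its whole past, including the accumulating events themselves, enters every Taylor coefficient.

Our main result, Theorem \ref{main}, shows that \eqref{P} with piecewise analytic data has no Zeno solutions and describes the solution on both sides of every event. Of the quantitative conditions in \cite{W} we keep only $m_A>c_J\|N\|^2$, and Example \ref{ex1} shows that this inequality must be strict. Example \ref{ex2} shows that, unlike in \cite{Su}, the number of events in a time window cannot be bounded independently of the earlier history.

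The main difficulty is accumulation from the left. To exclude it we subtract a Taylor polynomial from the kernel of the fractional integral, a device familiar from unique continuation \cite{Sa}. The resulting operator does not preserve positivity, but we show that complementarity makes it obey a monotonicity formula (Lemma \ref{disp}). This leads to bounds on all Taylor remainders of the solution on one fixed interval, hence to analyticity. Theorem \ref{main} may be compared with Lewy's theorem \cite{Le} on the finiteness of the contact set in the planar thin obstacle problem.

Section 2 collects the tools. Section 3 proves uniqueness and continues solutions to the right. Section 4 proves the finiteness theorem, and Section 5 applies it to contact problems.

\section{Preliminaries}

Hilbert spaces are identified with their duals. We write $\Pi_C$ for the projection onto $C$, $N_C$ for the normal cone, and $C^*=\{a:\ip ae\ge0\ \forall e\in C\}$ for the dual of a cone. The letter $c$ denotes positive constants. The space $\mathcal IC(Q;X)$ consists of the left-continuous functions that are continuous apart from jumps at the $\tau_j$. We put
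$$I^\kappa p(t)=\frac1{\Gamma(\kappa)}\int_0^t(t-\sigma)^{\kappa-1}p(\sigma)\,d\sigma .$$

\begin{definition}
A map between Hilbert spaces is \emph{analytic} if near each point $x_0$ it equals $\sum_kA_k(x-x_0,\dots,x-x_0)$, with $k$-linear $A_k$ and $\sum\|A_k\|\rho^k<\infty$ for some $\rho>0$. A continuous map $G$ is \emph{piecewise analytic} if near each point there are finitely many analytic maps $G_i$, its \emph{pieces}, with $G(x)\in\{G_i(x)\}_i$.
\end{definition}

Piecewise analytic maps are closed under composition and are locally Lipschitz (restrict to segments, as in \cite[Ch.~4]{Sc}).

Let $\mathcal E=\{i\kappa+j(1-\kappa):i,j=0,1,\dots\}$. This is a discrete semigroup containing the nonnegative integers. For a series $\phi=\sum_{\gamma\in\mathcal E}\phi_\gamma s^\gamma$ put $[\phi]_r=\sum|\phi_\gamma|r^\gamma$. Let $\cS$ be the class of series with $[\phi]_r<\infty$ for some $r>0$. If $G$ is analytic at $0$, there are $\rho,c>0$, independent of $r$, such that
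\begin{equation}\label{alg}
[G\circ\phi]_r\le c,\qquad [G\circ\phi-G\circ\psi]_r\le c[\phi-\psi]_r\qquad\text{if }[\phi]_r,[\psi]_r\le\rho .
\end{equation}
A function has an \emph{expansion of order} $\beta$ if it equals a polynomial plus $O(s^\beta)$ as $s\downarrow0$. It is \emph{flat} if it is $O(s^\beta)$ for every $\beta$.

\begin{lemma}\label{sel}
Let $\phi$ be continuous on $[0,\varepsilon)$, and let $G$ be piecewise analytic with pieces $G_i$ at $\phi(0)$.
\begin{itemize}
\item[(i)] If $\phi\in\cS$, then $G\circ\phi=G_i\circ\phi$ near $0^+$ for some $i$. This applies in particular to analytic $\phi$.
\item[(ii)] If $\phi$ has an expansion of order $\beta>0$, so has $G\circ\phi$.
\item[(iii)] If $\phi$ has expansions of all orders, then for every small $s>0$ we have $G(\phi(s))=G_i(\phi(s))$ for some $i$ such that $G_i\circ\phi-G\circ\phi$ is flat.
\end{itemize}
\end{lemma}
\begin{proof}
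In (i) and (iii), group the indices according to the formal series of $G_i\circ\phi$. Functions from different groups take different values on some interval $(0,r]$. The sets where $G\circ\phi$ agrees with a member of a given group are therefore disjoint, relatively closed, and cover $(0,r]$. By connectedness one of them is $(0,r]$. For (ii), apply (i) to the polynomial and use that $G$ is locally Lipschitz.
\end{proof}

A polyhedron is an intersection of finitely many closed half-spaces. Throughout, $\varphi$ equals a maximum of finitely many continuous affine functions on a nonempty polyhedron $K\subset Z_1$, and $\varphi=+\infty$ outside $K$.

\begin{lemma}\label{poly}
\begin{itemize}
\item[(i)] Let $\eta^*\in D=\partial\varphi(z^*)$ and $C=N_D(\eta^*)$. Then $C$ is a polyhedral cone, and for small $u,\lambda$,
$$\eta^*-\lambda\in\partial\varphi(z^*+u)\iff C\ni u\perp\lambda\in C^*.$$
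\item[(ii)] For polyhedral cones $C_1,C_2$ in a Euclidean space, $\dist(x,C_1\cap C_2)^2\le c\sum_{i=1}^2\dist(x,C_i)^2$.
\item[(iii)] Let $x$ belong to a polyhedral cone $C$. If $x'\in C$ is close enough to $x$, then every $a\in C^*$ orthogonal to $x'$ is orthogonal to the smallest face of $C$ containing $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For small $u$, $\varphi(z^*+u)-\varphi(z^*)$ is the support function of the finitely generated set $D$. So the left side means $u\in N_D(\eta^*-\lambda)$. Near $\eta^*$ we have $D=\eta^*-C^*$, which gives the claim. Part (ii) is Hoffman's bound \cite{Ho}. For (iii), the inequalities that are strict at $x$ are strict at $x'$. Hence the face $C\cap a^\perp$, which contains $x'$, contains $x$.
\end{proof}

\begin{lemma}\label{frac}
Let $p\in L^1$, and let $\zeta=I^\kappa p$ be extended by zero to negative times.
\begin{itemize}
\item[(i)] If $p$ is analytic near $t_0>0$, so is $\zeta$.
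\item[(ii)] If $p$ is bounded and left-continuous at $t$, and $\zeta$ is Lipschitz on some $[t-\varepsilon,t]$, then
\begin{equation}\label{mar}
p(t)=c_\kappa\int_{-\infty}^t\frac{\zeta(t)-\zeta(\sigma)}{(t-\sigma)^{1+\kappa}}\,d\sigma,\qquad c_\kappa=\frac{\kappa}{\Gamma(1-\kappa)}.
\end{equation}
\item[(iii)] If $\zeta$ is bounded, then $|\zeta|^2\le2I^\kappa\ip p\zeta$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), split the integral at a point $t_1$ slightly below $t_0$ and substitute $\sigma=t_1+\theta(t-t_1)$ in the second part. Part (ii) is Marchaud's inversion formula \cite[\S6.1]{SKM}. For smooth $p$ vanishing near $0$, part (iii) follows from \eqref{mar} and $|a|^2-|b|^2\le2\ip a{a-b}$; see \cite{Al}. The general case follows by one-sided mollification.
\end{proof}

In reversed time we need the operator
\begin{equation}\label{W}
W_r\phi(s)=\frac1{\Gamma(\kappa)}\int_s^r(\sigma-s)^{\kappa-1}\phi(\sigma)\,d\sigma=\sum_{n\ge0}a_ns^n\int_s^r\sigma^{\kappa-1-n}\phi(\sigma)\,d\sigma,\qquad 0<s\le r,
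\end{equation}
where $\sum a_nx^n=(1-x)^{\kappa-1}/\Gamma(\kappa)$. We have $0<a_n\le c(n+1)^{-\kappa}$. By H\"older's inequality,
\begin{equation}\label{sum}
\Sigma(\beta):=\sum_{n\ne\beta}\frac{a_n}{|n-\beta|}\ \text{ is finite, and is bounded on }\{\beta:\dist(\beta,\mathbb Z)\ge\delta\}\text{ for each }\delta>0 .
\end{equation}
If $k\ge0$ is an integer and $\int_0^r\sigma^{\kappa-1-k}|\phi|\,d\sigma<\infty$, then
\begin{align}
W_r\phi(s)&=\sum_{n\le k}a_ns^n\int_0^r\sigma^{\kappa-1-n}\phi\,d\sigma+R_k\phi(s),\label{split}\\
R_k\phi(s)&:=\sum_{n>k}a_ns^n\int_s^r\sigma^{\kappa-1-n}\phi\,d\sigma-\sum_{n\le k}a_ns^n\int_0^s\sigma^{\kappa-1-n}\phi\,d\sigma.\label{R}
\end{align}
For $\phi$ with an expansion of order $k+\frac12$, let $P_k\phi$ be the polynomial of degree at most $k$ in that expansion, and put
$$\|\phi\|_{k,r}=[P_k\phi]_r+\sup_{0<s\le r}(r/s)^{k+1/2}|\phi(s)-P_k\phi(s)|.$$
For a power series, $\|\phi\|_{k,r}\le[\phi]_r$.

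\begin{lemma}\label{weyl}
\begin{itemize}
\item[(i)] If $k<\beta<k+1$ and $|\phi(\sigma)|\le\sigma^{\beta-\kappa}$, then $|R_k\phi(s)|\le\Sigma(\beta)s^\beta$, and the polynomial in \eqref{split} has norm $[\,\cdot\,]_r$ at most $\Sigma(\beta)r^\beta$.
\item[(ii)] If a bounded $\phi$ has an expansion of order $\beta>0$, then $W_r\phi$ has expansions of all orders below $\beta+\kappa$.
\item[(iii)] $\|W_r\phi\|_{k,r}\le cr^\kappa\|\phi\|_{k,r}$, with $c$ depending only on $\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by integrating term by term. For an integer $j\ge0$, \eqref{W} gives
$$W_r(\sigma^j)=\sum_na_n\frac{r^{j+\kappa-n}s^n-s^{j+\kappa}}{j+\kappa-n}.$$
The left side equals $\Gamma(\kappa)^{-1}\int_0^{r-s}x^{\kappa-1}(s+x)^jdx$, which is analytic at $s=0$. So the terms in $s^{j+\kappa}$ cancel, and $[W_r(\sigma^j)]_r\le\Sigma(j+\kappa)r^{j+\kappa}$. Together with (i) this gives (ii). It also gives (iii): use \eqref{sum}, and apply (i) with $\beta=k+\frac12$, noting that $(\sigma/r)^\beta\le(\sigma/r)^{\beta-\kappa}$.
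\end{proof}

As in \cite{FZW,W}, we understand \eqref{P} in integral form.

\begin{problem}\label{p1}
Find $z\in\mathcal IC(Q;Z_1)$, $y:Q\to Z_2$, $\xi:Q\to Y$ and $\eta\in L^1(Q;Z_1)$ such that
\begin{align}
&z(t)=z_0+\sum_{0<\tau_j<t}\Theta_j(z(\tau_j))+I^\kappa\big[f(\cdot,z,y)-\eta\big](t),\quad \eta(t)\in\partial\varphi(z(t))&&\text{for a.e. }t,\label{ie}\\
&A(t,y(t))+N^*\xi(t)=g(t,z(t)),\quad \xi(t)\in\partial J(t,Ny(t))&&\text{for all }t.\label{hv}
\end{align}
\end{problem}

\begin{definition}
A function on $[0,t_1]$ is \emph{regular} if the following two conditions hold. For each $t\in(0,t_1]$, it agrees on some $(t-\varepsilon,t]$ with a function analytic near $t$. For each $t\in[0,t_1)$, its value at $t+r$ is given for small $r>0$ by a series in $\cS$.
\end{definition}

By compactness, a regular function is bounded and is analytic outside a finite set. By Lemma \ref{sel}(i), piecewise analytic maps preserve regularity.

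\section{Uniqueness and local existence}

Let $Q'\supset Q$ be an open interval. We make the following assumptions.
\begin{itemize}
\item[(Hf)] $f:Q'\times Z_1\times Z_2\to Z_1$ and $g:Q'\times Z_1\to Z_2$ are piecewise analytic, with $|f(t,z,y)|\le c(1+|z|+|y|)$ and $|g(t,z)|\le c(1+|z|)$.
\item[(HA)] $A:Q'\times Z_2\to Z_2$ is analytic. Uniformly in $t$, the map $A(t,\cdot)$ is Lipschitz and strongly monotone with constant $m_A$.
\item[(HN)] $N:Z_2\to Y$ is linear, bounded and surjective.
\item[(HJ)] For $t\in Q'$, $J(t,\cdot)$ is locally Lipschitz and $J(t,\cdot)+\frac{c_J}2|\cdot|^2$ is convex, where $c_J\ge0$. The resolvent $P(t,x)=\big((1+c_J)I+\partial J(t,\cdot)\big)^{-1}x$ is piecewise analytic.
\item[(HI)] $z_0\in K$, and $z+\Theta_j(z)\in K$ for all $z\in K$ and all $j$.
\item[(HO)] $m_A>c_J\|N\|^2$.
\end{itemize}
The convexity in (HJ) is the usual relaxed monotonicity of $\partial J$. The condition on $P$ is checked for contact laws in Section 5. These assumptions are in force from now on, except in Example \ref{ex1}.

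\begin{lemma}\label{hvi}
For each $(t,z)\in Q'\times Z_1$, \eqref{hv} has a unique solution $(y,\xi)$, which is a piecewise analytic function of $(t,z)$. Moreover $|y(t,z)|\le c(1+|z|)$ for $t\in Q$.
\end{lemma}
\begin{proof}
Put $\tilde A=A-c_JN^*N$, $\tilde J=J+\frac{c_J}2|\cdot|^2$ and $\theta=\xi+c_JNy$. By (HO), $\tilde A(t,\cdot)$ is strongly monotone. So $\tilde A+N^*\partial\tilde JN$ is maximal monotone and coercive, and a solution exists. Now \eqref{hv} reads $G(t,y,\theta)=(t,g(t,z),0)$, where
$$G(t,y,\theta)=\big(t,\ \tilde A(t,y)+N^*\theta,\ Ny-P(t,Ny+\theta)\big).$$
If $G(t,y,\theta)=(t,a,b)$, then $\theta+b\in\partial\tilde J(t,Ny-b)$. For two such points with the same $t$, monotonicity and the injectivity of $N^*$ give
$$(m_A-c_J\|N\|^2)|\Delta y|^2\le|\Delta a||\Delta y|+|\Delta b|\big(|\Delta\theta|+\|N\||\Delta y|\big),\qquad|\Delta\theta|\le c(|\Delta a|+|\Delta y|).$$
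Hence $|\Delta y|+|\Delta\theta|\le c(|\Delta a|+|\Delta b|)$. This proves uniqueness, the growth bound, and continuity of the solution $X(t,z)=(t,y,\theta)$. Since $G$ is locally Lipschitz, it also gives $|X-X'|\le c|G(X)-G(X')|$ near any point $X_0$.

Let $G_i$ be the pieces of $G$ at $X_0$ obtained from the pieces of $P$. The closures of the interiors of the sets $\{G=G_i\}$ still cover a neighbourhood of $X_0$, and we may discard those that do not contain $X_0$. For the remaining indices, $DG_i(X_0)$ is bounded below. It differs by an operator of finite rank from the isomorphism $\mathrm{diag}(1,D_y\tilde A,I)$, so it is invertible. By the analytic inverse function theorem, $X(t,z)$ is locally a selection of the maps $G_i^{-1}(t,g(t,z),0)$.
\end{proof}

Thus $F(t,z):=f(t,z,y(t,z))$ is piecewise analytic and has linear growth on $Q\times Z_1$. Problem \ref{p1} reduces to \eqref{ie} for the pair $(z,\eta)$. We write $p=F(\cdot,z)-\eta$ and $\zeta=I^\kappa p$.

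\begin{lemma}\label{uniq}
Problem \ref{p1} has at most one solution on any interval $[0,t_1]\subset Q$.
\end{lemma}
\begin{proof}
Suppose that two solutions agree on $[0,\tau_j]$. Up to time $\tau_{j+1}$, their difference satisfies $\Delta z=I^\kappa\Delta p$. Their graphs are relatively compact, so $F$ is Lipschitz on the union of the graphs. As $\partial\varphi$ is monotone, $\ip{\Delta p}{\Delta z}\le c|\Delta z|^2$. Lemma \ref{frac}(iii) and the singular Gronwall inequality \cite[Lemma 7.1.1]{He} give $\Delta z=0$. Then $\Delta p=0$, because $I^\kappa$ is injective. Induction on $j$ finishes the proof.
\end{proof}

The next lemma adapts the order-by-order choice of modes in \cite{HSW,Ba} to fractional series of the kind used in \cite{Lu}.

\begin{lemma}\label{right}
If $0\le t_0<T$, a regular solution on $[0,t_0]$ extends to a regular solution on a longer interval. For $t_0=0$ only $z_0$ is given.
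\end{lemma}
\begin{proof}
Let $z^+\in K$ be the state at $t_0$ after the impulse, if there is one. We look for $z(t_0+r)=z^++u(r)$. If $t_0>0$, let $\tilde p$ be $p$ continued analytically across $t_0$. The contribution of $[0,t_0]$ to $u(r)$ is
$$\big(I^\kappa\tilde p(t_0+r)-I^\kappa\tilde p(t_0)\big)-I^\kappa[\tilde p(t_0+\cdot)](r).$$
The first bracket is analytic by Lemma \ref{frac}(i), and vanishes at $r=0$. For $n\ge1$ we have $r^n=\frac{n!}{\Gamma(n+1-\kappa)}I^\kappa r^{n-\kappa}$ and $n-\kappa\in\mathcal E$. So this contribution equals $I^\kappa q$ for some $q\in\cS$. If $t_0=0$, take $q=0$.

Put $D=\partial\varphi(z^+)$, $\eta_0=\Pi_D(q(0)+F(t_0,z^+))$, $C=N_D(\eta_0)$ and
$$H(u)=q+F(t_0+\cdot,z^++u)-\eta_0 .$$
Define $H_i$ in the same way from the pieces $F_i$. By Lemma \ref{poly}(i), with $\eta=\eta_0-\lambda$, it suffices to find $\pi,\lambda\in\cS$ such that, for small $r$,
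\begin{equation}\label{loc}
u=I^\kappa\pi,\qquad\pi=H(u)+\lambda,\qquad\lambda(0)=0,\qquad C\ni u(r)\perp\lambda(r)\in C^*.
\end{equation}

\emph{Formal solution.} List $\mathcal E$ as $0=\gamma_0<\gamma_1<\cdots$ and set $C_0=C$. Given $C_k$ and $\pi_0,\dots,\pi_{k-1}$, put $u^k=I^\kappa\sum_{l<k}\pi_lr^{\gamma_l}$. By Lemma \ref{sel}(i), $H(u^k)=H_{i(k)}(u^k)\in\cS$ for some $i(k)$. Let $d_k$ be its coefficient of $r^{\gamma_k}$, and define
$$\pi_k=\Pi_{C_k}d_k,\qquad\lambda_k=\pi_k-d_k,\qquad C_{k+1}=(C_k+\R\pi_k)\cap\lambda_k^\perp .$$
Then $\pi_k\perp\lambda_k\in C_k^*$. Also $\lambda_0=0$, because $d_0\in C$. The lineality spaces $L_k=C_k\cap(-C_k)$ increase and have finite codimension, so they stabilize at a space $L$. The spans of the $C_k$ decrease. Since $\pi_k\in L_{k+1}$ and $\lambda_k\perp C_{k+1}$, we get $\pi_k\in L$ and $\lambda_k\in L^\perp$. Hence $\pi_k=\Pi_Ld_k$ for all $k$.

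\emph{Convergence.} Choose $i$ with $i(k)=i$ for infinitely many $k$. We have $u^{k'}-u^k=O(r^{\gamma_k+\kappa})$ for $k'\ge k$. Taking $k'$ with $i(k')=i$, we obtain $H(u^k)-H_i(u^k)=O(r^{\gamma_k+\kappa})$ for every $k$. By \eqref{alg} and $[I^\kappa\pi]_\rho\le c\rho^\kappa[\pi]_\rho$, the equation $\pi=\Pi_LH_i(I^\kappa\pi)$ is solved in $\cS$ by the contraction principle, for small $\rho$. Put $u=I^\kappa\pi$ and $\lambda=\pi-H_i(u)$. By induction on $k$, $u-u^k=O(r^{\gamma_k+\kappa})$, and the coefficients of $\pi$ and $\lambda$ are $\pi_k$ and $\lambda_k$. The series $H(u)-H_i(u)\in\cS$ is then flat, hence zero. Also $u\perp\lambda$.

\emph{Signs.} If $a\in C^*$ is orthogonal to $\pi_0,\dots,\pi_{k-1}$, then $a\in C_k^*$, so $\ip a{\pi_k}\ge0$. If $e\in C$ is orthogonal to $\lambda_0,\dots,\lambda_{k-1}$, then $e\in C_k$, so $\ip e{\lambda_k}\ge0$. Thus the leading coefficients of $\ip au$ and $\ip e\lambda$ are positive, unless these series vanish. Since $\lambda\perp L_0$, only finitely many $a$ and $e$ need be tested. This proves \eqref{loc}.
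\end{proof}

\section{A finiteness result}

\begin{theorem}\label{main}
Assume (Hf), (HA), (HN), (HJ), (HI) and (HO). Then Problem \ref{p1} has a unique solution $X=(z,y,\xi,\eta)$. After modifying $\eta$ on a null set, there are finitely many times $0=t_0<\dots<t_l=T$ with the following properties.
\begin{itemize}
\item[(i)] $X$ is analytic on each $(t_i,t_{i+1}]$ and continues analytically across $t_{i+1}$.
\item[(ii)] For $i<l$ and small $r>0$, $X(t_i+r)$ is an absolutely convergent power series in $r^\kappa$ and $r^{1-\kappa}$.
\end{itemize}
Moreover, for every piecewise analytic real function $\psi$, the interval $Q$ splits into finitely many points and intervals on each of which $\psi(t,X(t))$ is positive, negative or identically zero. In particular, the solution is not Zeno.
\end{theorem}

By Lemmas \ref{uniq} and \ref{right}, there is a largest $t^*\in(0,T]$ such that a regular solution exists on $[0,t]$ for all $t<t^*$, and these solutions are compatible. Their switching times might accumulate at $t^*$. The next five lemmas exclude this. Formula \eqref{mar} holds at every $t\in(0,t^*)$.

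\begin{lemma}\label{lip}
The function $p$ is bounded on $(0,t^*)$, $z$ is Lipschitz on a left neighbourhood of $t^*$, and $\eta$ has a limit at $t^*$.
\end{lemma}
\begin{proof}
Take $t_1<t_2<t^*$ with no impulse in $[t_1,t^*)$. Write $\eta=\eta'+\nu$ with $|\eta'|\le c$ and $\nu(t)\in N_K(z(t))$. For $t_2\le t<t^*$, pair \eqref{mar} with $\nu(t)$. The integrand is nonnegative for $\sigma\ge t_1$, so $\ip{\nu(t)}{p(t)}\ge-c|\nu(t)|(1+|z(t)|)$. Hence $|\nu|+|p|\le c(1+|z|)$. By Gronwall's inequality, $z$ and $p$ are bounded. So $\zeta$ and $z$ extend continuously to $t^*$.

Let $\ell$ be a Lipschitz constant of $F$ near $(t^*,z(t^*))$. Choose $t_1<t_2$ anew, close to $t^*$, such that $z$ is analytic near $[t_1,t_2]$ and $(t^*-t_1)^{-\kappa}\ge(\ell+1)\Gamma(1-\kappa)$. For small $h>0$ put $\delta(t)=\zeta(t)-\zeta(t-h)$. Given $t'\in(t_1,t^*)$, let $t$ maximize $|\delta|$ on $[t_1,t']$. If $t\le t_2$, then $|\delta(t)|\le ch$. Otherwise subtract \eqref{mar} at $t$ and at $t-h$, and pair with $\delta(t)$. The part of the integral over $[t_1,t]$ is nonnegative, and $\partial\varphi$ is monotone. Therefore
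$$(\ell+1)|\delta(t)|\le\ell\big(h+|\delta(t)|\big)+c_\kappa\Big|\int_{-\infty}^{t_1}\frac{\delta(\sigma)\,d\sigma}{(t-\sigma)^{1+\kappa}}\Big| .$$
Moving the difference onto the kernel shows that the last term is at most $ch$, uniformly in $t\ge t_2$. So $z$ is Lipschitz on $[t_1,t^*]$. By dominated convergence in \eqref{mar}, $p$ and $\eta$ have limits at $t^*$.
\end{proof}

Let $z^*,\eta^*$ be the limits at $t^*$, so that $\eta^*\in\partial\varphi(z^*)$. Reverse time and put
$$u(s)=\zeta(t^*-s)-\zeta(t^*),\qquad\lambda(s)=\eta^*-\eta(t^*-s),\qquad\phi(s)=F(t^*-s,z^*+u(s))-\eta^*.$$
The function $u$ is bounded and continuous on $[0,\infty)$, and equals $z(t^*-s)-z^*$ for small $s$. For small $r$,
\begin{equation}\label{back}
u=h_r+W_r(\phi+\lambda)\ \text{ on }[0,r],\qquad[h_r]_r\le cr^\kappa .
\end{equation}
Indeed, $h_r$ is the power series
$$h_r(s)=-a_0\int_0^r\sigma^{\kappa-1}p(t^*-\sigma)\,d\sigma+\sum_{n\ge1}a_ns^n\int_r^{t^*}\sigma^{\kappa-1-n}p(t^*-\sigma)\,d\sigma,$$
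so $[h_r]_r\le\Sigma(\kappa)r^\kappa\sup|p|$.

Call a polyhedral cone $C$ \emph{admissible} if $C\ni u(s)\perp\lambda(s)\in C^*$ for all small $s>0$. One exists by Lemma \ref{poly}(i). Put $L=C\cap(-C)$ and $M=L^\perp\cap\spn C$; the space $M$ has finite dimension. Fix an admissible cone with $\dim M$ minimal, and set
$$E=C\cap M,\qquad v=\Pi_Lu,\qquad w=\Pi_Mu,\qquad\mu=\Pi_M\lambda .$$
The cone $E$ has nonempty interior in $M$, and $E^*$ denotes its dual in $M$. For some $r_0>0$ and all $0<s\le r\le r_0$, we have $u=v+w$, $E\ni w(s)\perp\mu(s)\in E^*$, and
\begin{equation}\label{vw}
v=\Pi_Lb_r,\qquad w=\Pi_Mb_r+W_r\mu,\qquad\text{where }b_r=h_r+W_r\phi .
\end{equation}
Minimality has two consequences.
\begin{itemize}
\item[(M1)] No nonzero $w_0\in E$ is orthogonal to $\mu(s)$ for all small $s$.
\item[(M2)] No nonzero $\mu_0\in E^*$ is orthogonal to $w(s)$ for all small $s$.
\end{itemize}
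Otherwise $C+\R w_0$, respectively $C\cap\mu_0^\perp$, would be admissible with a smaller $M$.

\begin{lemma}\label{force}
Let $\beta-\kappa$ be positive and not an integer. If $w=O(s^\beta)$ and $\phi$ has an expansion of order $\beta-\kappa$, then $\mu=O(s^{\beta-\kappa})$.
\end{lemma}
\begin{proof}
Choose $B>0$ with $|w(\sigma)|\le B\sigma^\beta$ for all $\sigma\ge0$. By \eqref{mar},
$$\mu(s)+\Pi_M\phi(s)=c_\kappa\int_s^\infty\frac{w(s)-w(\sigma)}{(\sigma-s)^{1+\kappa}}\,d\sigma .$$
On $\sigma\ge2s$, expand the kernel in powers of $s/\sigma$ and keep the powers $n<\beta-\kappa$. Then extend the integrals $s^n\int_{2s}^\infty\sigma^{-1-\kappa-n}w\,d\sigma$ down to $0$. Both errors are $O(s^{\beta-\kappa})$, and so is the term containing $w(s)$. Hence
\begin{equation}\label{muq}
\mu(s)=q(s)+c_\kappa\int_s^{2s}\frac{w(s)-w(\sigma)}{(\sigma-s)^{1+\kappa}}\,d\sigma+O(s^{\beta-\kappa}),
\end{equation}
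with a polynomial $q$ of degree less than $\beta-\kappa$. If $q=0$, pair \eqref{muq} with $\mu(s)$. Since $\ip{\mu(s)}{w(s)-w(\sigma)}\le0$, the claim follows.

Suppose instead that $q$ has lowest term $\mu_0s^n$ with $\mu_0\ne0$. Let $d$ be a convex $1$-Lipschitz function on $M$ with $d(0)=0$. Given a small $s_0>0$, let $s$ maximize $d(w(\sigma))-3B\sigma^\beta$ over $\sigma\ge s_0$. Then $s\le2^{1/\beta}s_0$ and $d(w(s))\ge d(w(s_0))$. For $e\in\partial d(w(s))$ and $\sigma\ge s$,
$$\ip e{w(s)-w(\sigma)}\ge d(w(s))-d(w(\sigma))\ge-3B(\sigma^\beta-s^\beta).$$
So \eqref{muq} gives
\begin{equation}\label{bar}
\ip e{\mu(s)}\ge s^n\big(\ip e{\mu_0}-o(1)\big)\qquad\text{as }s_0\to0 .
\end{equation}
First take $d=-\ip{e_0}{\cdot}$ with a unit vector $e_0\in E$. The left side of \eqref{bar} is nonpositive, so $\ip{e_0}{\mu_0}\ge0$. Thus $\mu_0\in E^*$.

Next take $d=\dist(\cdot,\Phi)$ with $\Phi=E\cap\mu_0^\perp$. By (M2), there are arbitrarily small $s_0$ with $d(w(s_0))>0$. Then $e=(w(s)-\Pi_\Phi w(s))/d(w(s))$, and $\ip e{\mu(s)}\le0$ by complementarity. On the other hand, Lemma \ref{poly}(ii) gives $\ip e{\mu_0}=\ip{w(s)}{\mu_0}/d(w(s))\ge c>0$. This contradicts \eqref{bar}.
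\end{proof}

The following lemma is the monotonicity formula. The piecewise quadratic function in its proof is in the spirit of the Lyapunov functions used for polyhedral Skorokhod problems \cite{DI,KV}.

\begin{lemma}\label{disp}
Let $k\ge0$ be an integer, $k\le\beta\le k+1$, $r\le r_0$ and $B>0$. Suppose that $\int_0^r\sigma^{\kappa-1-k}|\mu|\,d\sigma<\infty$ and $|w-R_k\mu|\le B(s/r)^\beta$ on $(0,r]$. Then
$$|w(s)|\le c\,(B+|w(r)|)\,(s/r)^\beta\qquad(0<s\le r),$$
where $c$ depends only on $E$.
\end{lemma}
\begin{proof}
Let $H$ be a constant for Lemma \ref{poly}(ii) that is valid for all pairs of faces of $E$. Put $c_{\dim M}=0$ and $c_{j-1}=c_j+H(2+c_j)+1$. With $\Psi$ running over the faces of $E$, define
$$V(x)=\max_\Psi\big(|\Pi_\Psi x|^2+c_{\dim\Psi}B^2\big)=|x|^2+\max_\Psi\big(c_{\dim\Psi}B^2-\dist(x,\Psi)^2\big).$$
Let $x(s)=(r/s)^\beta R_k\mu(s)$, a continuous function on $(0,r]$. We claim that $V(x(s))$ is nondecreasing.

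Fix $s_0\in(0,r]$, and let $\Phi$ be the smallest face containing $w(s_0)$. By Lemma \ref{poly}(iii), there is an interval $U$, open in $(0,r]$ and containing $s_0$, on which $\mu\perp\Phi$. For $e\in\Phi$, the function $\ip e\mu$ is nonnegative on $(0,r]$ and vanishes on $U$. So the integrals in \eqref{R}, paired with $e$, are nonnegative and independent of $s\in U$. That is,
$$\ip e{x(s)}=\sum_{n>k}\alpha_ns^{n-\beta}-\sum_{n\le k}\alpha_ns^{n-\beta}\quad\text{on }U,\qquad\alpha_n\ge0 .$$
Since $k\le\beta\le k+1$, this function is nondecreasing on $U$. Therefore so is $|\Pi_\Psi x(s)|=\max\{\ip e{x(s)}:e\in\Psi,\ |e|\le1\}$, for every face $\Psi\subset\Phi$.

Let $\Psi$ attain the maximum in $V(x(s_0))$. As $\dist(x(s_0),\Phi)\le B$, comparison with $\Phi$ gives $\dist(x(s_0),\Psi)^2\le(1+c_{\dim\Psi})B^2$. Hence
$$\dist(x(s_0),\Psi\cap\Phi)^2\le H(2+c_{\dim\Psi})B^2 .$$
If $\Psi\not\subset\Phi$, the face $\Psi\cap\Phi$ has smaller dimension, and by the choice of the $c_j$ it gives a strictly larger value than $\Psi$. So $\Psi\subset\Phi$. Near $s_0$, only faces that are maximizing at $s_0$ can be maximizing. Thus $V(x(s))$ is nondecreasing near each $s_0$, which proves the claim.

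It follows that $|x(s)|^2-B^2\le V(x(s))\le V(x(r))\le|x(r)|^2+c_0B^2$. Since $|x(r)|\le|w(r)|+B$, the lemma follows.
\end{proof}

\begin{lemma}\label{flat}
The functions $w$ and $\mu$ are flat, and $u$ has expansions of all orders.
\end{lemma}
\begin{proof}
Take $r=r_0$. Let $\beta_0$ be the supremum of those $\beta$ for which $v$ has an expansion of order $\beta$ and $w=O(s^\beta)$. By Lemma \ref{lip}, $\beta_0\ge1$. Suppose that $\beta_0<\infty$. Put $\gamma=\beta_0+\kappa/2$, and let $k$ be the integer with $k<\beta_0\le k+1$.

By Lemma \ref{sel}(ii), $\phi$ has expansions of all orders below $\beta_0$. By Lemma \ref{weyl}(ii), $b_r$ and $v$ have expansions of order $\gamma$. By Lemma \ref{force}, $\mu=O(s^{\beta-\kappa})$ for all $\beta<\beta_0$. So $R_k\mu$ is defined, and it is $O(s^\beta)$ for $k<\beta<\beta_0$. By \eqref{vw} and \eqref{split}, $w-R_k\mu$ has an expansion of order $\gamma$. Being $o(s^k)$, it is $O(s^{\min\{\gamma,k+1\}})$. Lemma \ref{disp} now gives $w=O(s^{\min\{\gamma,k+1\}})$. This contradicts the definition of $\beta_0$ unless $\beta_0=k+1$.

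Let $\beta_0=k+1=:j$. Then $w$ and $R_k\mu$ are $O(s^j)$, and Lemma \ref{force} gives $\mu=O(s^{j-\kappa})$. In the series \eqref{R} for $s^{-j}R_k\mu$, the term with index $n\ne j$ is bounded by $ca_n/|n-j|$. By \eqref{sum}, the remaining term $a_j\int_s^r\sigma^{\kappa-1-j}\mu\,d\sigma$ is therefore bounded as $s\to0$. For an interior point $e$ of $E$ we have $|\mu|\le c\ip e\mu$. Hence
$$\int_0^r\sigma^{\kappa-1-j}|\mu|\,d\sigma<\infty .$$
So $R_j\mu$ is defined. Each term of $s^{-j}R_j\mu$ tends to zero by dominated convergence, and the bounds $ca_n/|n-j|$ still hold. Thus $R_j\mu=o(s^j)$. Since $j<\gamma<j+1$, we obtain
$$w-R_j\mu=w_0s^j+O(s^\gamma),\qquad w_0=\lim_{s\to0}s^{-j}w(s)\in E .$$
By Lemma \ref{poly}(iii), $w_0\perp\mu(s)$ for small $s$. So $w_0=0$ by (M1). Lemma \ref{disp}, with $j$ in place of $k$, gives $w=O(s^\gamma)$, which is again a contradiction.

Hence $\beta_0=\infty$, and $\mu$ is flat by Lemma \ref{force}.
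\end{proof}

An asymptotic series alone does not exclude infinitely many flat oscillations. The next lemma does.

\begin{lemma}\label{an}
On some interval $[0,r_1]$, $u$ is the sum of a convergent power series.
\end{lemma}
\begin{proof}
In this proof, $c$ and $\rho$ are independent of $k$ and $r$. Let $G_i(s,u)=F_i(t^*-s,z^*+u)-\eta^*$ be the analytic pieces defining $\phi$. Choose $\rho\le r_0$ so small that Lemma \ref{sel}(iii) applies on $(0,\rho]$, and that each $G_i$ is Lipschitz and satisfies \eqref{alg} when its two arguments have norm at most $\rho$. We claim that
\begin{equation}\label{boot}
r\le\rho\ \text{ and }\ \|u\|_{k,r}\le\rho\quad\Longrightarrow\quad\|u\|_{k,r}\le cr^\kappa .
\end{equation}
For $s\le r$, we have $\phi(s)=G_i(s,u(s))$ for some $i$ such that $\phi-G_i(\cdot,u)$ is flat. For each such $i$, the power series $G_i(\cdot,P_ku)$ has Taylor polynomial $P_k\phi$, and $[G_i(\cdot,P_ku)]_r\le c$ by \eqref{alg}. Hence $[P_k\phi]_r\le c$ and
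$$|\phi(s)-P_k\phi(s)|\le c\,|u(s)-P_ku(s)|+c\,(s/r)^{k+1}\le c\,(s/r)^{k+1/2}.$$
So $\|\phi\|_{k,r}\le c$. By \eqref{back} and Lemma \ref{weyl}(iii), $\|b_r\|_{k,r}\le cr^\kappa$, and the same bound holds for $v$.

Since $w$ and $\mu$ are flat, the polynomial parts in \eqref{vw} cancel, and $w-R_k\mu=\Pi_M(b_r-P_kb_r)$. Apply Lemma \ref{disp} with $\beta=k+\frac12$ and $B=cr^\kappa$. As $|w(r)|\le cr^\kappa$, we get $\|w\|_{k,r}\le cr^\kappa$. This proves \eqref{boot}.

Choose $r_1\le\rho$ with $cr_1^\kappa<\rho$. For fixed $k$, the function $r\mapsto\|u\|_{k,r}$ is continuous and tends to $0$ with $r$. By \eqref{boot}, it cannot reach $\rho$ on $(0,r_1]$. So $\|u\|_{k,r_1}\le\rho$ for every $k$. Thus the Taylor series of $u$ converges absolutely on $[0,r_1]$, and $|u(s)-P_ku(s)|\le\rho(s/r_1)^{k+1/2}\to0$ for $s<r_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{an}, $z$ and $\zeta$ continue analytically across $t^*$ from the left. So does $p=\frac d{dt}I^{1-\kappa}\zeta$, by Lemma \ref{frac}(i) with order $1-\kappa$. So does $F(\cdot,z)$, by Lemma \ref{sel}(i), and hence so does $\eta$. The solution is therefore regular on $[0,t^*]$, and Lemma \ref{right} forces $t^*=T$. Uniqueness is Lemma \ref{uniq}.

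By Lemma \ref{hvi}, $X$ is regular, which gives (i) and (ii). The function $\psi(t,X(t))$ is regular too. So it has constant sign, or vanishes, on each side of each point. Compactness of $Q$ gives the last assertion.
\end{proof}

We close this section with two examples that mark the limits of the theorem.

\begin{example}\label{ex1}
\emph{For every $\kappa\in(0,1)$, Theorem \ref{main} fails if (HO) is weakened to $m_A\ge c_J\|N\|^2$.} Let $T=1$, $m=0$, $\varphi=0$, $z_0=0$ and $Z_1=Z_2=Y=\mathbb C\times\R$. Take $A=N=I$ and
$$J(y)=\tfrac14|y_1|^4-\tfrac12|y_1|^2+\tfrac12\max\{y_2,0\}^2 .$$
Then $m_A=c_J=1$ and (HJ) holds. The inequality becomes
$$|y_1|^2y_1=g_1,\qquad y_2+\max\{y_2,0\}=g_2,$$
which is uniquely solvable for every $g$. Put $b=\frac32\kappa+\mathrm i$ and $\omega=\sum a_n/(n-b)$. We have $\omega\ne0$ because $\operatorname{Im}\omega>0$. By \eqref{W},
$$\hat z(t):=\omega^{-1}I^\kappa\big[(1-\cdot)^{b-\kappa}\big](t)=(1-t)^b+\chi(t),\qquad\chi(t)=\omega^{-1}\sum_n\frac{a_n(1-t)^n}{b-n},$$
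and $\chi$ is analytic on $(0,2)$. Also $\hat z(t)=t^\kappa\vartheta(t)$ with $\vartheta$ analytic on $(-1,1)$. On $Q'=(-\frac12,\frac32)$ define $f=(y_1/\omega,\Gamma(1+\kappa))$, $g_2=\operatorname{Re}g_1$ and
$$g_1(t,z)=\begin{cases}z_1-z_2\vartheta(t)+(1-t)^b,&t\le\frac12,\\ z_1-\chi(t)-(z_2-t^\kappa)\vartheta(\frac12),&t\ge\frac12.\end{cases}$$
These maps satisfy (Hf). A solution is given by $z=(\hat z,t^\kappa)$, $g_1=(1-t)^b$ and $y_1=(1-t)^{b-\kappa}$. It is the only one, since $y$ is locally Lipschitz in $g$ where $g_1\ne0$. The variable $y_2$ has the sign of $\cos\log(1-t)$, so its contact opens and closes infinitely often.
\end{example}

\begin{example}\label{ex2}
\emph{The number of events in a time window is not bounded independently of the past.} Consider the scalar system $\cD z=-z$, $y+\max\{y,0\}=z$ on $[0,2]$. Let $z_0=\alpha_0$, and apply constant impulses $\alpha_1,\dots,\alpha_m$ at times $\tau_j<1$. The Mittag-Leffler function satisfies $E_\kappa(-t^\kappa)=\int_0^\infty e^{-xt}\varrho(x)\,dx$ with $\varrho>0$ \cite{GKMR}. So for $t>1$,
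$$z(t)=\sum_{j=0}^m\alpha_jE_\kappa(-(t-\tau_j)^\kappa)=\int_0^\infty e^{-xt}\varrho(x)\sum_{j=0}^m\alpha_je^{x\tau_j}\,dx .$$
Choose the $\alpha_j$, not all zero and as small as we like, so that $z$ vanishes at $m$ prescribed points of $(1,2)$. The exponential sum changes sign at most $m$ times. By Laguerre's rule of signs \cite[Part V]{PSz}, $z$ has at most $m$ zeros on $(1,\infty)$, counted with multiplicity. So $z$ and $y$ change sign at each prescribed point. For $\kappa=1$ they could not change sign in $(1,2)$ at all.
\end{example}

\section{An application}

An elastic body occupies a bounded Lipschitz domain $\Omega\subset\R^d$, $d=2,3$. It is clamped on a part $\Sigma_1$ of its boundary of positive measure, and loaded by a traction $f_2$ on a part $\Sigma_2$. It meets a foundation through pads $\Gamma_1,\dots,\Gamma_n$. These are nonempty relatively open subsets of the boundary whose closures are disjoint from each other and from $\overline{\Sigma}_1$. Let $\mathcal V=\{u\in H^1(\Omega;\R^d):u=0\text{ on }\Sigma_1\}$, normed by $\|\varepsilon(u)\|_{L^2}$.

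Each pad responds to its mean displacement $N_iu=|\Gamma_i|^{-1}\int_{\Gamma_i}u\,da$. We split $N_iu$ into a normal part $u_{i\nu}$ and a tangential part $u_{i\tau}$ with respect to a fixed unit vector. With $N=(N_1,\dots,N_n)$, the contact superpotential is
$$J(Nu)=\sum_{i=1}^n\big(j_\nu(u_{i\nu})+j_\tau(|u_{i\tau}|)\big).$$
The following is the contact model of \cite[Section 5]{W} with finitely many contact variables.

\begin{problem}\label{p2}
Find $u:Q\to\mathcal V$ and $f_2:Q\to L^2(\Sigma_2;\R^d)$ such that
\begin{gather*}
\cD f_2=\mathcal F(t,f_2,u),\qquad f_2(\tau_j^+)-f_2(\tau_j^-)=\Theta_j(f_2(\tau_j^-)),\qquad f_2(0)=f_2^0,\\
\int_\Omega\mathbb A\varepsilon(u)\cdot\varepsilon(v)\,dx+J^\circ(Nu;Nv)\ge\int_\Omega f_0(t)\cdot v\,dx+\int_{\Sigma_2}f_2\cdot v\,da\qquad\forall v\in\mathcal V .
\end{gather*}
\end{problem}

We impose the following hypotheses.
\begin{itemize}
\item[$H(\mathbb A)$:] The elasticity tensor $\mathbb A$ is bounded, measurable and elliptic with constant $m_{\mathbb A}$.
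\item[$H(\mathcal F)$:] $\mathcal F$ is piecewise analytic with linear growth, and $f_0:Q'\to L^2(\Omega;\R^d)$ is bounded and piecewise analytic.
\item[$H(j)$:] $j_\nu,j_\tau:\R\to\R$ are piecewise analytic, and $j_\tau'(0^+)>0$. The functions $j_\nu(r)+\frac{c_J}2r^2$ and $j_\tau(|r|)+\frac{c_J}2r^2$ are convex, and $0\le c_J\|N\|^2<m_{\mathbb A}$.
\end{itemize}
These hypotheses allow nonmonotone normal compliance, adhesion with softening, and isotropic slip-weakening friction.

\begin{theorem}
Under $H(\mathbb A)$, $H(\mathcal F)$ and $H(j)$, Problem \ref{p2} has a unique solution for arbitrary maps $\Theta_j$, and this solution is regular. On $Q$, each pad passes only finitely often between stick ($u_{i\tau}=0$) and slip, and between the branches of its normal and tangential laws.
\end{theorem}
\begin{proof}
Take $Z_1=L^2(\Sigma_2;\R^d)$, $Z_2=\mathcal V$, $Y=\R^{nd}$ and $\varphi=0$. The operator $N$ is onto, since $\mathcal V$ contains functions with arbitrary constant values on the pads. Only the condition on the resolvent in (HJ) needs comment. The resolvent acts separately on each $u_{i\nu}$ and each $u_{i\tau}$.

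The graph of $r\mapsto(1+c_J)r+\partial j_\nu(r)$ consists locally of finitely many vertical segments and arcs. The arcs are analytic up to their endpoints and have slope at least $1$. So the inverse map is piecewise analytic. The tangential resolvent is $x\mapsto\varrho(|x|)x/|x|$, where $\varrho$ is the inverse obtained in the same way from $j_\tau(|r|)$. Since $\varrho=0$ on $[0,j_\tau'(0^+)]$, this map is piecewise analytic as well.

Now apply Theorem \ref{main} with $\psi=|u_{i\tau}|^2$, $\psi=u_{i\nu}-r_*$ and $\psi=|u_{i\tau}|^2-r_*^2$. Here $r_*$ runs over the finitely many breakpoints of the laws in the bounded range of the solution.
\end{proof}

Theorem \ref{main} also covers rigid contact. Consider a quasistatic fractional Kelvin--Voigt body, with stress $\mathbb B\varepsilon(\cD u)+\mathbb A\varepsilon(u)$, where $\mathbb B$ is bounded, symmetric and elliptic. Suppose that the pads meet frictionless rigid stops $u_{i\nu}\le\delta_i$, and that the load is piecewise analytic. Take $Z_1=\mathcal V$ with the inner product defined by $\mathbb B$, let $\varphi$ be the indicator function of the constraints, and let $f$ represent the load minus the elastic force. Then, from any admissible initial displacement, the contact times of each pad form a finite union of points and intervals. No smallness condition is involved in this case.

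\end{document}
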